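\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,natbib,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE\bf A Hybrid Control Algorithm for Gradient-Free Optimization using Sublevel Set Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimization of an unknown cost from sampled values is considered, for continuous-time systems that can perform any prescribed displacement, with a small excursion when the displacement is small. We construct one well-posed hybrid Direct Search controller, with an unbounded discrete memory, that has the following property. For a locally H\"older cost with compact sublevel sets, it makes the minimizers almost globally asymptotically stable if and only if each connected component of each sublevel set contains a global minimizer. Degenerate saddle points, plateaus and nonsmooth costs are thus allowed. Although its step size tends to zero, the same controller is robust. Under any bounded measurement noise the optimization variable stays bounded, and for noise of small unknown amplitude $\eps$ the asymptotic error in the cost is at most $2\eps+o(\eps)$ from almost every initial condition. No controller that converges exactly on all smooth costs of this class achieves a smaller constant.
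\end{abstract}

\section{Introduction}
This paper deals with driving a dynamical system to the minimizers of a function that is known only through periodic measurements at the current state. In numerical optimization a poor trial point can simply be discarded. Here every trial point has to be visited by the system, so asymptotic stability requires all the trial points, and the paths between them, to approach the minimizers.

Hybrid controllers based on Direct Search were proposed for this task in \cite{Mayhew}, where a fixed step size gives practical convergence. Our starting point is \cite{Melis}. There a conjugate directions algorithm with vanishing step size is shown to give almost global asymptotic stability for continuously differentiable costs with compact sublevel sets, provided that all local minima are global, local maxima are isolated points of analyticity, and saddle points are absent. The same paper shows that arbitrarily small noise can drive such an algorithm out of every sublevel set. Robustness is then obtained by a lower bound on the step size, at the price of exact convergence, and a trade-off between the two properties is inferred.

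Less regular landscapes have been treated by extremum seeking, see \cite{PovedaTeel} for the hybrid setting. Scalar nonconvex costs are studied in \cite{Mimmo}, and undesired critical points on compact manifolds are overcome by switching in \cite{Ochoa}. In \cite{Williams} the cost is only locally Lipschitz, and the gradient flow of a smoothed cost is assumed to be globally asymptotically stable. These results give practical stability. Exact convergence with vanishing oscillations is obtained for a class of smooth costs in \cite{Abdelgalil}.

In the optimization literature, surveyed in \cite{Kolda} and \cite{Dzahini}, the usual guarantee for Direct Search is stationarity, or approximate stationarity when the values have bounded errors (\cite{Diouane}, \cite{Robert}). Second-order guarantees, as in \cite{Abramson} and \cite{Flokas}, leave degenerate saddle points open. The strongest result on local optimality that we know is in \cite{Audet}, where a covering step makes all refined points local solutions, even for a class of discontinuous functions. It works by making the trial points dense in a ball of fixed radius, so a system visiting them never settles.

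In this paper we replace the poll step of Direct Search by the exploration of a slightly enlarged sublevel set on a lattice, and we implement the algorithm in the framework of \cite{Goebel}. For plants satisfying the steering assumption (P) below, and locally H\"older costs with compact sublevel sets, the minimizers are almost globally asymptotically stable exactly when every component of every sublevel set contains one of them (Theorem~\ref{th:main}). This holds whenever all local minima are global. Hence the differentiability assumption of \cite{Melis}, and its assumptions on saddle points and maxima, are all removed. The price is a discrete memory with no a priori bound, and a number of measurements that can be exponential in the dimension.

We also show that exact convergence and robustness to measurement noise are compatible. With no change in the controller and no knowledge of the noise amplitude $\eps$, the optimization variable stays bounded. From almost every initial condition the asymptotic error in the cost is at most $2\eps+o(\eps)$ as $\eps\to0$ (Theorem~\ref{th:noise}), and the constant $2$ is optimal among exactly convergent controllers (Theorem~\ref{th:lower}).

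\textit{Notation}: $\|\cdot\|$ is the Euclidean norm, $\B$ the closed unit ball, $\|x\|_\cA$ the distance from $x$ to a set $\cA$, and $e_1,\dots,e_n$ the canonical basis of $\R^n$. A function from $\R_{\ge0}$ to itself is of class $\mathcal K$ if it is continuous, strictly increasing and zero at zero. Two points of $\Z^n$ are \emph{neighbors} if they differ by some $\pm e_i$, and the same word is used for their images in a lattice. Solutions of hybrid systems are parameterized by $(t,j)$ as in \cite{Goebel}. A closed set $\cA$ is \emph{stable} if the supremum over time of the distance of a solution from $\cA$ tends to zero, uniformly over solutions, with the initial distance. It \emph{attracts} a solution if the solution is complete and its distance from $\cA$ is bounded and tends to zero. It is \emph{globally attractive} if it attracts all maximal solutions. It is \emph{almost globally asymptotically stable} if it is stable and attracts all maximal solutions starting outside a null set, where continuous variables carry the Lebesgue measure and discrete variables the counting measure.

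\section{Problem Formulation}
We address the following problem.
\begin{prob}
Steer to the minimizers of $f:\R^n\to\R$ the component $x$ of the state of
\begin{equation}\label{plant}
\dot\xi=\varphi(\xi,u),\qquad \xi=\col(x,\zeta)\in\R^{n+l},\quad u\in\R^m,
\end{equation}
when the only information on $f$ is a measurement $y=f(x)+n_s$ taken every $\tau^\star>0$ seconds.
\end{prob}
The noise $n_s$ is zero until Section~\ref{sec:rob}. The map $\varphi$ is continuous and satisfies the following assumption.
\begin{itemize}[leftmargin=10mm]
\item[(P)] There are a continuous $K:\R^{n+l}\times\R^n\times[0,\tau^\star]\to\R^m$ and $\alpha\in\mathcal K$ such that, for all $v\in\R^n$ and $\tau_0\in[0,\tau^\star]$, every maximal solution of $\dot\xi=\varphi(\xi,K(\xi,v,t))$ starting at time $\tau_0$ exists on $[\tau_0,\tau^\star]$ and satisfies $\|x(t)-x(\tau_0)\|\le\alpha(\|v\|)$. If $\tau_0=0$, then $x(\tau^\star)=x(0)+v$.
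\end{itemize}
For a point mass, $K=v/\tau^\star$. For the unicycle $\dot x=u_1\col(\cos\zeta,\sin\zeta)$, $\dot\zeta=u_2$, one can take $u_1=(2/\tau^\star)v^T\col(\cos\zeta,\sin\zeta)$ and $u_2=2\pi/\tau^\star$. The bound $\alpha$ is not among the stated assumptions of \cite{Melis}, and it excludes vehicles that cannot stop. We use it only to control $x$ between samples. Our estimates at the sampling instants hold for every plant that can be steered from point to point in time $\tau^\star$.

The controller depends on a \emph{tolerance} $\psi\in\mathcal K$ and a \emph{forcing function} $\rho\in\mathcal K$ such that, for some $\kappa>1$,
\begin{equation}\label{tuning}
\psi(2r)\le\kappa\psi(r)\quad\forall r\ge0,\qquad\qquad \rho(r)=o(\psi(r))\quad\text{as }r\to0 .
\end{equation}
The regularity of $f$ on a compact set $Q$ is measured by the error of its best affine approximation,
\[
\omega_Q(r):=\sup_{p\in Q}\ \min_{a\in\R^n}\ \max_{\|h\|\le r}\ |f(p+h)-f(p)-a^Th| .
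\]
Let $\cL_f(c):=\{x\in\R^n:f(x)\le c\}$. Our assumptions on the cost are:
\begin{itemize}[leftmargin=10mm]
\item[(H0)] $f$ is continuous and $\omega_Q(r)=o(\psi(r))$ as $r\to0$, for each compact $Q$;
\item[(H1)] every connected component of every nonempty $\cL_f(c)$ contains a global minimizer of $f$;
\item[(H2)] $\cL_f(c)$ is compact for each $c\in\R$.
\end{itemize}
We write $f^\star$ for the minimum of $f$ and $\cA^\star$ for the set of global minimizers.

The single choice
\begin{equation}\label{default}
\psi(r)=\frac1{\ln(1+1/r)},\qquad\rho(r)=r^2
\end{equation}
satisfies \eqref{tuning} with $\kappa=2$, and with it (H0) holds for every locally H\"older $f$, whatever its exponent and constants (take $a=0$). For the class of continuously differentiable costs, $\psi(r)=r$ is enough.

Assumption (H1) holds if $f$ is continuous, satisfies (H2), and has only global local minima (Lemma~\ref{lem:top}). Hence, with \eqref{default}, every cost admitted in \cite{Melis} satisfies (H0)--(H2). Nothing is required of the other critical points, and $\cA^\star$ may be infinite, nonconvex or disconnected.

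\section{Direct Search and the Proposed Algorithm}
We first recall the known ingredients, and then describe how they are combined.

\subsection{Background}
A Direct Search method with sufficient decrease (\cite{Kolda}) keeps a point $b$, its value $z$, a step size $\Delta$ and directions $d_1,\dots,d_n$. It polls the points $b\pm\Delta d_i$, moves if it finds a value below $z-\rho(\Delta)$, and otherwise reduces $\Delta$. For smooth $f$ a failed poll shows that $\nabla f(b)$ is small, which does not distinguish a minimizer from a saddle point.

We borrow four further ideas. Lattices generated by conjugate directions are used in \cite{Byatt}. Accepting points that exceed the best known value by less than a tolerance is the record-to-record heuristic of \cite{Dueck}. Tolerances that dominate the variation of $f$ on a cell, and the counting of nearly optimal cells, are standard in global optimization, see \cite{Munos}. Finally, depth-first search (\cite{Tarjan}) explores a connected graph by moving only along its edges.

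\subsection{Proposed algorithm}
Fix $\delta_{\det}\in(0,1)$ and let $\cM$ be the compact set of matrices $M=[d_1\cdots d_n]$ with $\|d_i\|\le1$ and $|\det M|\ge\delta_{\det}$. The algorithm stores a \emph{record} $z\in\R$, a step size $\Delta\ge0$, an \emph{increment} $\eta\ge0$, a matrix $M\in\cM$, and a \emph{memory} $\sigma=(S,W,q)$. Here $S$ is a nonempty finite list of labels in $\Z^n$ whose consecutive entries are neighbors, $W\subset\Z^n$ is finite, and $q\in\{0,1\}$. In normal operation $S$ is the path leading to the current point, $W$ is the set of visited labels, and $q=1$ signals a first visit. We do not assume that the initial memory has this meaning. Let $\sigma_\circ:=((0),\{0\},0)$, $\chi:=\psi+\sqrt\psi$, and
\[
T:=\begin{cases}z+\psi(\Delta)&\text{if }q=1,\\ z+\chi(\Delta)&\text{if }q=0.\end{cases}
\]

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Alg.~1.} Measure $y$ at the current point $x$, apply a rule whose condition holds, move to $x+v$, and repeat. Below, $w$ is the last entry of $S$.
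\begin{itemize}[leftmargin=9mm,itemsep=0pt]
\item[R1] If $y\le z-\rho(\Delta)$: set $z:=y$ and $\eta:=0$, and \textsc{Restart}.
\item[R2] If $z-\rho(\Delta)\le y\le T$: \textsc{Advance} if $w$ has a neighbor outside $W$, otherwise \textsc{Retreat}.
\item[R3] If $y\ge T$ and $q=1$: \textsc{Retreat}.
\item[R4] If $y\ge T$ and $q=0$: \textsc{Reduce}.
\end{itemize}
\textsc{Advance}: let $w'$ be the first of $w+e_1,w-e_1,\dots,w+e_n,w-e_n$ outside $W$. Append $w'$ to $S$, add it to $W$, and set $q:=1$, $v:=\Delta M(w'-w)$.

\smallskip
\textsc{Retreat}: if $S$ has one entry, \textsc{Reduce}. Otherwise delete its last entry, let $w'$ be the new last entry, and set $q:=0$, $v:=\Delta M(w'-w)$.

\smallskip
\textsc{Reduce}: set $(z,\eta,\Delta):=(z+\eta,2\eta,\Delta/2)$, and \textsc{Restart}.

\smallskip
\textsc{Restart}: set $\sigma:=\sigma_\circ$ and $v:=0$, and choose any $M\in\cM$.
\end{minipage}}
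\end{center}

Alg.~1 differs from the algorithm of \cite{Melis} in three main respects.
\begin{itemize}
\item[1)] The poll continues from every point whose value is below $z+\psi(\Delta)$. For small $\Delta$ these points follow a whole component of a sublevel set, however thin it is. A failed exploration then shows that $z$ is close to $f^\star$.
\item[2)] Points are measured again on the way back, and R4 stops the exploration if the value is too high. This prevents a wrong initial memory from leading the plant away. The larger tolerance $\chi$ ensures that noise of amplitude $\eps$ can trigger R4 at a previously accepted point only when $\psi(\Delta)\le4\eps^2$.
\item[3)] The record is never replaced by a larger measurement. An initial record that is too low is raised by means of $\eta$, and this mechanism is switched off at the first use of R1.
\end{itemize}

\begin{remark}
The results hold for every choice of $M$ at the restarts. In particular, the conjugate direction update of \cite{Powell} may be used, with normalized directions and a determinant test as in \cite{Melis}. We make no claim of quadratic termination.
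\end{remark}

Let $x_1,x_2,\dots$ be the sequence of \emph{all} the points at which Alg.~1 takes a measurement.

\begin{theorem}\label{th:alg}
Let \eqref{tuning} and (H0)--(H2) hold, and let $n_s=0$. For every initialization with $\Delta>0$ and $\eta>0$,
\[
\lim_{j\to\infty}\|x_j\|_{\cA^\star}=0 ,
\]
and $(z,\Delta,\eta)\to(f^\star,0,0)$.

Suppose in addition that $\omega_Q(r)=O(r^s)$ for some $s\in(0,2]$ and all compact $Q$, and that $\rho(r)=r^s$ and $\psi(r)=r^s\lambda(r)$ with $\lambda$ nonincreasing. Then there is $c>0$, depending on $f$, on the tuning and on the run, such that for all small $r>0$
\begin{equation}\label{rate}
f(x_j)-f^\star\le5\psi(r)\qquad\forall j\ge c\,r^{-n}.
\end{equation}
If moreover $s=2$, $\cA^\star$ is finite, and $f(x)-f^\star\ge\mu\|x\|_{\cA^\star}^2$ near $\cA^\star$ for some $\mu>0$, then $r^{-n}$ can be replaced in \eqref{rate} by $\lambda(r)^{n/2}\ln(1/r)$.
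\end{theorem}

The factor $\lambda$ must tend to infinity as $r\to0$, by \eqref{tuning}, but it may do so slowly. With $\lambda(r)=\ln\ln(c_0+1/r)$ and $c_0$ large, the last case gives accuracy $\delta$ at every point after the first $O(\ln(1/\delta)(\ln\ln(1/\delta))^{n/2})$. The proof, which is in the Appendix, rests on a discrete counterpart of (H1): from any lattice point there is a lattice path to a nearly optimal point, along which $f$ exceeds its starting value by only $o(\psi(\Delta))$.

\section{Hybrid Controller}
We now write Alg.~1 as a time-invariant hybrid system $\cH_c$. The conditions of R1--R4 are closed and overlap on their boundaries. The jump map is therefore set-valued, and it has the closed graph needed for well-posedness.

\subsection{State of $\cH_c$}
The possible memories form a countable set, which we identify with $\N$. The state is
\[
x_c=(\tau,z,\Delta,\eta,v,M,\sigma)\in\cX_c:=[0,\tau^\star]\times\R\times\R_{\ge0}\times\R_{\ge0}\times\R^n\times\cM\times\N ,
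\]
where $\tau$ is the sampling timer and $v$ is the displacement being executed. Unlike the logic variables of \cite{Melis}, $\sigma$ does not range in a finite set. It is cleared at each restart, and then lists the points visited since.

\subsection{Hybrid Controller Structure}
Let $G_1(x_c,y)$ be the set of all values of $(z,\Delta,\eta,v,M,\sigma)$ that one step of Alg.~1 can produce from $x_c$ and the measurement $y$. The controller is
\begin{equation}\label{Hc}
\cH_c:\ \begin{cases}
\dot x_c=(1,0,\dots,0)&\tau\in[0,\tau^\star],\\
x_c^+\in\{0\}\times G_1(x_c,y)&\tau=\tau^\star,\\
u=K(\xi,v,\tau).
\end{cases}
\end{equation}
After every jump $\|v\|\le\Delta$. In particular the plant never returns to a distant stored point in one move, which could take it far from $\cA^\star$ when this set is not convex.

\section{Stability Analysis}
Let $\cH_{cl}$ be the interconnection of \eqref{plant} and \eqref{Hc}, with $y=f(x)$ and $\xi^+=\xi$. Its flow set is $C:=\R^{n+l}\times\cX_c$ and its jump set is $D:=\{(\xi,x_c)\in C:\tau=\tau^\star\}$. The desired set and the set of resting states are
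\begin{align*}
\cA&:=\{(\xi,x_c)\in C:\ x\in\cA^\star,\ z=f^\star,\ \Delta=0,\ \eta=0,\ v=0\},\\
\cA_e&:=\{(\xi,x_c)\in C:\ \Delta=0,\ v=0\}.
\end{align*}
The variables $\zeta,\tau,M,\sigma$ are free in $\cA$, so stability of $\cA$ is uniform with respect to them.

\begin{theorem}\label{th:main}
Let (P), \eqref{tuning}, (H0) and (H2) hold. Then $\cH_{cl}$ satisfies the hybrid basic conditions, its maximal solutions are complete, $\cA$ is stable, and $\cA_e$ is globally attractive. Moreover, the following are equivalent:
\begin{itemize}
\item[(i)] $f$ satisfies (H1);
\item[(ii)] $\cA$ attracts every maximal solution with $\Delta(0,0)>0$ and $\eta(0,0)>0$;
\item[(iii)] $\cA$ is almost globally asymptotically stable.
\end{itemize}
\end{theorem}

This theorem and those of the next section are proved in the Appendix.

\begin{remark}
No controller that is independent of $f$, and has complete solutions, can remove the word ``almost'', even on quadratic costs. Suppose that for $f(x)=\|x\|^2$ a nonempty set on which $x=0$ is stable. A solution starting in this set has $x\equiv0$ and $y\equiv0$. It is then also a solution for the cost $\|x-a\|^2-\|a\|^2$, whose minimizer is $a\ne0$.
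\end{remark}

\begin{remark}
The solutions in (ii) have $\eta=0$ from the first use of R1 on. They still converge, because by then $z$ is a value that has actually been measured. If the record is corrupted later, or the cost changes in time, $\eta$ has to be reinitialized. Such events are outside the scope of this paper.
\end{remark}

\section{About Robustness of the Algorithm}\label{sec:rob}
Let now $y=f(x)+n_s(t,j)$, where $|n_s(t,j)|\le\eps$ and $n_s$ is otherwise arbitrary. We begin with a limit on what any exactly convergent controller can achieve. It uses the classical device of two indistinguishable problems (\cite{Nemirovski}).

\begin{theorem}\label{th:lower}
Consider a controller that depends on the cost only through $y$. Suppose that, without noise, it steers $x$ to the minimizer from almost every initial condition, for each $C^\infty$ cost with compact sublevel sets and a single critical point. Let $f(x)=\|x\|^2$, $\eps>0$ and $\gamma\in(0,2)$. Then there is a noise, function of $x$ and bounded by $\eps$, under which $f(x)-f^\star\to\gamma\eps$ from almost every initial condition.
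\end{theorem}

The controller \eqref{Hc} attains this limit as $\eps\to0$.

\begin{theorem}\label{th:noise}
Let (P), \eqref{tuning} and (H0)--(H2) hold, and consider the maximal solutions of $\cH_{cl}$ under noise bounded by $\eps$.
\begin{itemize}
\item[(a)] For all $R,\eps\ge0$ there is $\Theta(R,\eps)<\infty$ such that every solution starting within distance $R$ of $\cA$ stays within distance $\Theta(R,\eps)$ of $\cA$, and $\Theta(R,\eps)\to0$ as $(R,\eps)\to0$. Along every solution, $\Delta\to0$.
\item[(b)] For all $\gamma>2$ and $R\ge1$ there is $\eps^\star>0$, depending also on $f$, such that if $\eps\le\eps^\star$, then every solution starting within distance $R$ of $\cA$ with $\Delta(0,0)\ge1/R$ and $\eta(0,0)\ge1/R$ satisfies
\[
\limsup_{t+j\to\infty}f(x(t,j))-f^\star\le\gamma\eps .
\]
\end{itemize}
\end{theorem}

When the record is initialized high enough, the estimate is explicit.

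\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{th:noise}, let $\Delta_0:=\Delta(0,0)>0$, $\eta(0,0)>0$ and $z(0,0)>f(x_1)+\eps+\rho(\Delta_0)$, where $x_1$ is the first measured point. Let $Q:=\cL_f(f(x_1)+2\eps)$. For every $h\in\{\Delta_0,\Delta_0/2,\Delta_0/4,\dots\}$ such that $2\eps+3\omega_Q(nh)<\psi(h)\le1$,
\[
\limsup_{t+j\to\infty}f(x(t,j))-f^\star\le2\eps+4\eps^2+\omega_Q(nh)+\rho(h).
\]
\end{corollary}

\begin{remark}
The destabilizing noise of \cite[Section~6]{Melis} is built against schemes in which each measurement is compared with a recent one, so that small losses accumulate. In Alg.~1 the record cannot increase after the first use of R1. The accuracy reached while $\psi(\Delta)$ is slightly above $2\eps$ is therefore retained when the step size becomes smaller. This is why neither a lower bound on $\Delta$ nor the value of $\eps$ is needed.
\end{remark}

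\section{Examples}
The following costs satisfy (H0)--(H2) with the tuning \eqref{default}. None satisfies the assumptions of \cite{Melis}.

The polynomial
\[
f(p)=(p_2-2p_1^2)^2-p_1^4+p_1^6,
\]
a variant of Peano's example, has three critical points: the global minimizers $(\pm\sqrt{2/3},4/3)$ and the origin. The origin has a positive semidefinite Hessian and is a strict local minimizer along every line through it. It is not a local minimizer, since $f$ decreases along $p_2=2p_1^2$. Hence (H1) holds. Both minimizers are nondegenerate, so the last estimate of Theorem~\ref{th:alg} applies with the tuning given there.

Nesterov's function
\[
f(p)=\tfrac14|p_1-1|+\sum_{i=1}^{n-1}\big|p_{i+1}-2|p_i|+1\big|
\]
has $2^{n-1}$ Clarke stationary points (\cite{Gurbuzbalaban}). It is Lipschitz, and it is a norm composed with a homeomorphism of $\R^n$, so its sublevel sets are compact and connected.

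Finally, let $n\ge2$, $d(p):=|\,\|p\|-1|$ and $f(p)=\min\{\sqrt{d(p)},1\}+\max\{d(p)-2,0\}$. This cost is not locally Lipschitz, its minimizers form a sphere, and it is constant for $2\le\|p\|\le3$. Its sublevel sets are connected, so (H1) holds although there are local minima that are not global.

\section{Conclusion}
We have extended the stability theorem of \cite{Melis}, by means of a different controller and for plants satisfying (P), to all locally H\"older costs with compact sublevel sets that satisfy (H1). For this controller (H1) is also necessary. The same controller tolerates bounded measurement noise of unknown amplitude, with the optimal asymptotic gain for small noise. We do not know whether these properties can be obtained when the discrete state ranges in a finite set and the real states are not used to encode lists. The tracking of slowly varying costs is another natural question.

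\appendix
\setcounter{secnumdepth}{0}
\section{Appendix}

\subsection{Rounds and a priori bounds}
In this subsection $f$ is continuous and satisfies (H2), and all measurement errors are bounded by $\eps\ge0$.

We divide a run of Alg.~1 into \emph{rounds} $k=0,1,\dots$, each ending with a \textsc{Restart}. A round \emph{succeeds} if it ends by R1, and \emph{fails} if it ends by \textsc{Reduce}. During round $k$ the variables $z,\Delta,\eta,M$ have constant values $z_k,\Delta_k,\eta_k,M_k$, and $\Delta_k$ is nonincreasing in $k$. Round $0$ starts at $x_1$ with an arbitrary memory. Round $k\ge1$ starts with memory $\sigma_\circ$ at the last point of round $k-1$, which we call the \emph{root} $b_k$. A point is \emph{accepted} in round $k\ge1$ if R2 is applied there with $q=1$.

\begin{lemma}\label{lem:round}
\begin{itemize}
\item[(a)] If $\Delta_0>0$, every round is finite.
\item[(b)] The points measured in round $0$ lie in $E:=\big(\{x_1\}\cup\cL_f(z_0+\chi(\Delta_0)+\eps)\big)+\Delta_0\B$.
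\item[(c)] In round $k\ge1$, each measured point is within $\Delta_k$ of $b_k$ or of an accepted point, and the accepted points lie in $\cL_f(z_k+\psi(\Delta_k)+\eps)$.
\item[(d)] In round $k\ge1$, R4 can be applied only at $b_k$ or, if $\psi(\Delta_k)\le4\eps^2$, at an accepted point. If the round fails, then either $b_{k+1}=b_k$, or $b_{k+1}$ is accepted and $\psi(\Delta_k)\le4\eps^2$.
\item[(e)] If $\Delta_0>0$ and round $k\ge1$ fails without using R4, then all the neighbors in $b_k+\Delta_kM_k\Z^n$ of $b_k$ and of the accepted points are measured in that round.
\end{itemize}
\end{lemma}
\begin{proof}
Within a round, $x-\Delta_kM_kw$ is constant, where $w$ is the last entry of $S$.

(a) R2 is applied only at points of $\cL_f(z_k+\chi(\Delta_k)+\eps)$, hence at finitely many labels. Each \textsc{Advance} adds to $W$ a new neighbor of one of these labels, so there are finitely many advances. Every other step shortens $S$ or ends the round.

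(b) A point $x_{j+1}$ of round $0$ follows the use of R2 or R3 at $x_j$, and $\|x_{j+1}-x_j\|\le\Delta_0$. In the case of R2, $f(x_j)\le z_0+\chi(\Delta_0)+\eps$. In the case of R3, either $j=1$, or $x_j$ was reached by an \textsc{Advance}. In the latter case $x_{j+1}=x_{j-1}$, where R2 was applied.

(c) A label other than $0$ enters $S$ at most once, and it is first measured with $q=1$. Unless it is accepted, it is deleted at once or the round ends. Hence all entries of $S$ but the last correspond to the root or to accepted points, and so does the last entry when $q=0$. This gives the first claim. The second follows from the condition in R2.

(d) By the above, R4 is applied at the root or at an accepted point. In the second case two measurements at the same point are respectively at most $z_k+\psi(\Delta_k)$ and at least $z_k+\chi(\Delta_k)$, so $\sqrt{\psi(\Delta_k)}\le2\eps$. The only other way to fail is a \textsc{Retreat} with $S=(0)$, which takes place at $b_k$.

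(e) The round ends by a \textsc{Retreat} with $S=(0)$, so a \textsc{Retreat} has been made from the root and from each accepted label. These retreats are due to R2, because R3 concerns only first visits to labels that are not accepted. Thus all neighbors of these labels are in $W$, and every label in $W$ has been measured.
\end{proof}

Define the following quantities, which do not depend on $M_0$ or on the initial memory:
\begin{equation}\label{const}
\begin{aligned}
\bar f&:=\max_Ef,&\qquad\beta&:=|\bar f-z_0|+\psi(\Delta_0)+\rho(\Delta_0)+2\eps,\\
\bar\eta&:=2\eta_0+4\beta,&\bar c&:=z_0+\bar\eta+\psi(\Delta_0)+\eps .
\end{aligned}
\end{equation}
If $\eta_0>0$, let $k^\star$ be the least $k\ge1$ with $2^{k-1}\eta_0>\beta$.

\begin{lemma}\label{lem:bound}
If $\eta_0>0$, the rounds $0,\dots,k^\star$ cannot all fail. For any initialization, throughout the run,
\[
\eta\le\bar\eta,\qquad\min\{z_0,f^\star-\eps\}\le z\le z_0+\bar\eta,\qquad x_j\in\cL_f(\bar c)+\Delta_0\B .
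\]
\end{lemma}
\begin{proof}
If rounds $0,\dots,k-1$ fail, then $\eta_k=2^k\eta_0$ and $z_k=z_0+(2^k-1)\eta_0$. Suppose that $\eta_0>0$ and that this happens for $k=k^\star$. By Lemma~\ref{lem:round}(b)--(d), $f(b_k)\le\max\{\bar f,\,z_{k-1}+\psi(\Delta_0)+\eps\}$. Since $z_0\le z_{k-1}$, the first measurement of round $k$ satisfies
\[
y\le z_{k-1}+\beta-\rho(\Delta_0)<z_{k-1}+2^{k-1}\eta_0-\rho(\Delta_k)=z_k-\rho(\Delta_k).
\]
Only R1 applies, and round $k^\star$ succeeds.

By minimality of $k^\star$, $2^{k^\star}\eta_0\le\max\{2\eta_0,4\beta\}\le\bar\eta$. This gives the upper bounds on $\eta$ and $z$ up to the first success. Afterwards, or from the start if $\eta_0=0$, we have $\eta=0$ and $z$ does not increase. The record is lowered only by R1, which sets it to a value $y\ge f^\star-\eps$.

The points of round $0$, including $b_1$, satisfy $f\le\bar f\le z_0+\beta\le\bar c$. Accepted points lie in $\cL_f(\bar c)$ by Lemma~\ref{lem:round}(c). So do all roots: after a success $f(b_{k+1})\le z_k+\eps$, and after a failure Lemma~\ref{lem:round}(d) applies. Lemma~\ref{lem:round}(c) now gives the bound on $x_j$.
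\end{proof}

If $\Delta_0>0$ and $\eta_0>0$, some round succeeds by Lemmas~\ref{lem:round}(a) and~\ref{lem:bound}. Let $k_c$ be the index of the round that follows the first success. Then
\begin{equation}\label{kc}
\Delta_{k_c}\ge2^{-k^\star}\Delta_0 .
\end{equation}
For $k\ge k_c$ we have $\eta_k=0$, and $z_k$ is the value measured at the latest success. Thus $z_k$ is nonincreasing for $k\ge k_c$, with a limit $z_\infty\ge f^\star-\eps$.

\begin{lemma}\label{lem:limit}
For any initialization, $\Delta\to0$. If $\Delta_0>0$ and $\eta_0>0$, then
\[
\limsup_{j\to\infty}f(x_j)\le z_\infty+\eps+4\eps^2 .
\]
\end{lemma}
\begin{proof}
We may assume $\Delta_0>0$. Then there are infinitely many rounds, and eventually $\eta=0$. If only finitely many rounds failed, $z$ would eventually decrease by at least a fixed positive amount in each round, against Lemma~\ref{lem:bound}. Hence $\Delta_k\to0$.

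Let also $\eta_0>0$. We claim that
\begin{equation}\label{root}
f(b_k)\le z_k+\eps+4\eps^2\qquad\forall k\ge k_c .
\end{equation}
This holds after each success, when $z_k$ is a measurement at $b_k$. A failure in round $k\ge k_c$ does not change $z$. By Lemma~\ref{lem:round}(c),(d) it either keeps the root, or moves it to a point where $f\le z_k+\psi(\Delta_k)+\eps$ with $\psi(\Delta_k)\le4\eps^2$. This proves \eqref{root}. Therefore each point of round $k\ge k_c$ is within $\Delta_k$ of $\cL_f(z_k+\eps+4\eps^2+\psi(\Delta_k))$. The conclusion follows from uniform continuity of $f$ on compact sets.
\end{proof}

\subsection{Proof of Theorem~\ref{th:alg}}
We first transfer (H1) to a lattice.

\begin{lemma}\label{lem:path}
Let $f$ be continuous and satisfy (H1) and (H2). Let $b\in\R^n$, $\Delta>0$ and $M\in\cM$, let $Q\supset\cL_f(f(b))$ be compact, and put $\omega:=\omega_Q(n\Delta)$. Then there is a path of neighbors $b=\nu_0,\nu_1,\dots,\nu_N$ in $b+\Delta M\Z^n$ such that
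\[
f(\nu_i)\le f(b)+3\omega\quad\forall i,\qquad\qquad f(\nu_N)\le f^\star+\omega .
\]
\end{lemma}
\begin{proof}
Put $c:=f(b)$ and let $\Gamma$ be the component of $\cL_f(c)$ containing $b$. Call two lattice points of $\cL_f(c+3\omega)$ \emph{equivalent} if a path of neighbors inside $\cL_f(c+3\omega)$ joins them. For $p=b+\Delta Mt\in\Gamma$, with $t\in\R^n$, let
\[
V(p):=\{b+\Delta Mw:\ w\in\Z^n,\ |w_i-t_i|<1\ \ \forall i\}.
\]
This is the vertex set of the smallest face of a lattice cell containing $p$. Thus $p$ is in the convex hull of $V(p)$, $V(p)\subset p+n\Delta\B$, and $V(b)=\{b\}$. Since the inequalities are strict, $V(p)\subset V(p')$ for all $p'\in\Gamma$ close enough to $p$.

Choose an affine function $g_p$ with $g_p(p)=f(p)$ and $|f-g_p|\le\omega$ on $p+n\Delta\B$. Let $\nu(p)$ minimize $g_p$ on $V(p)$. Then $g_p(\nu(p))\le g_p(p)$, so
\begin{equation}\label{vertex}
f(\nu(p))\le f(p)+\omega\le c+\omega .
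\end{equation}

We claim that every $\nu\in V(p)$ with $f(\nu)\le c+\omega$ is equivalent to $\nu(p)$. In the coordinates $w$, the set $V(p)$ is a product of sets of one or two consecutive integers, and $g_p$ is a sum of functions of one coordinate each. Changing the coordinates of $\nu$ into those of $\nu(p)$, one at a time, therefore gives a path of neighbors in $V(p)$ along which $g_p$ does not increase. On this path $f\le g_p(\nu)+\omega\le f(\nu)+2\omega\le c+3\omega$, which proves the claim.

For $p'\in\Gamma$ close to $p$ we have $\nu(p)\in V(p')$. By \eqref{vertex} and the claim at $p'$, the points $\nu(p)$ and $\nu(p')$ are equivalent. So the class of $\nu(p)$ is locally constant on the connected set $\Gamma$, hence constant. By (H1), $\Gamma$ contains some $x^\star\in\cA^\star$. Then $b=\nu(b)$ is equivalent to $\nu(x^\star)$, and $f(\nu(x^\star))\le f^\star+\omega$ by \eqref{vertex}.
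\end{proof}

The next lemma allows for noise, since it is used again below.

\begin{lemma}\label{lem:cert}
Let $f$ be as in Lemma~\ref{lem:path}, and let $\Delta_0>0$ and $\eta_0>0$. Suppose that round $k\ge k_c$ fails. Let $Q\supset\cL_f(z_k+\eps)$ be compact and put $\omega:=\omega_Q(n\Delta_k)$. If $2\eps+3\omega<\psi(\Delta_k)\le1$, then
\[
z_k\le f^\star+\eps+\omega+\rho(\Delta_k).
\]
\end{lemma}
\begin{proof}
For all $i\le k$, $\psi(\Delta_i)\ge\psi(\Delta_k)\ge\psi(\Delta_k)^2>4\eps^2$. By Lemma~\ref{lem:round}(d), the root has not moved since the latest success, so $f(b_k)\le z_k+\eps$. Every measurement at $b_k$ is then at most $z_k+2\eps<z_k+\chi(\Delta_k)$. Again by Lemma~\ref{lem:round}(d), R4 is not used in round $k$. Neither is R1, since the round fails.

Let $\nu_0,\dots,\nu_N$ be the path of Lemma~\ref{lem:path} for $b_k,\Delta_k,M_k$. Any measurement on this path is at most $z_k+2\eps+3\omega<z_k+\psi(\Delta_k)$, so in round $k$ it is handled by R2. By Lemma~\ref{lem:round}(e) and induction on $i$, each $\nu_i$ is measured in round $k$, and it is the root or an accepted point. The condition of R2 at $\nu_N$ gives $z_k-\rho(\Delta_k)\le f(\nu_N)+\eps\le f^\star+\omega+\eps$.
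\end{proof}

We now prove Theorem~\ref{th:alg}. Let $\eps=0$ and $Q:=\cL_f(\bar c)$, which is admissible in Lemma~\ref{lem:cert} by Lemma~\ref{lem:bound}. By (H0) and \eqref{tuning},
\begin{equation}\label{small}
3\omega_Q(nr)+\rho(r)=o(\psi(r))\qquad\text{as }r\to0,
\end{equation}
and the same is true for any compact $Q$. Since $\Delta_k\to0$, infinitely many rounds fail, and Lemma~\ref{lem:cert} applies to all but finitely many of them. Hence $z_\infty=f^\star$. By Lemma~\ref{lem:limit}, $f(x_j)\to f^\star$, and (H2) gives $\|x_j\|_{\cA^\star}\to0$.

For the rates, let $h_i:=2^{-i}\Delta_{k_c}$ and call \emph{level} $i$ the set of rounds $k\ge k_c$ with $\Delta_k=h_i$. All the rounds of a level succeed except the last. In what follows $i$ is large; the earlier rounds contain finitely many measurements.

Lemma~\ref{lem:cert}, applied to the last round of level $i-1$, gives $f^\star\le z_k\le f^\star+c_1h_i^s$ on level $i$, with $c_1$ independent of $i$. Each success lowers $z$ by at least $h_i^s$, so level $i$ has at most $c_1+1$ rounds. Since $\lambda(h_i)\ge c_1$, \eqref{root} and Lemma~\ref{lem:round}(c) show that its roots and accepted points lie in $L_i:=\cL_f(f^\star+2\psi(h_i))\subset Q$.

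Every point measured on level $i$ is thus of the form $p+d$, with $p\in L_i$ and $\|d\|\le h_i$. By the definition of $\omega_Q$, $f(p+d)+f(p-d)\le2f(p)+2\omega_Q(h_i)$. As $f(p-d)\ge f^\star$,
\[
f(p+d)-f^\star\le4\psi(h_i)+2\omega_Q(h_i)\le5\psi(h_i).
\]
So the bound in \eqref{rate} holds on all levels with $h_i\le r$, and it remains to count the measurements on the levels with $h_i>r$.

A cell of a lattice of level $i$ has volume at least $\delta_{\det}h_i^n$ and diameter at most $nh_i$. Hence $L_i$ contains at most
\[
N_i:=\frac{\vol(L_i+nh_i\B)}{\delta_{\det}h_i^n}
\]
points of that lattice. A round of level $i$ has at most $2nN_i$ advances, and so at most $1+4nN_i$ measurements. Since $N_i=O(h_i^{-n})$, summing over $h_i>r$ gives $O(r^{-n})$.

Under the last assumption of the theorem, $L_i$ is contained in the balls of radius $h_i\sqrt{2\lambda(h_i)/\mu}$ centered at the finitely many minimizers. Then $N_i=O(\lambda(h_i)^{n/2})$. There are $O(\ln(1/r))$ levels with $h_i>r$, and $\lambda(h_i)\le\lambda(r)$ on each of them. \qed

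\subsection{Proof of Theorem~\ref{th:main}}
We need a topological fact, which also shows that (H1) holds when all local minima are global.

\begin{lemma}\label{lem:top}
Let $f$ be continuous and satisfy (H2), and let $\Gamma$ be a component of $\cL_f(c)$ disjoint from $\cA^\star$. For $\delta>0$, let $\Gamma_\delta$ be the component of $U_\delta:=\cL_f(c+\delta)+\delta\B$ containing $\Gamma$. Then, for some $\delta>0$, $\Gamma_\delta$ is disjoint from $\cA^\star$ and contains a local minimizer of $f$.
\end{lemma}
\begin{proof}
The sets $\Gamma_\delta$ are compact, connected and nested, so their intersection is connected. It contains $\Gamma$ and is contained in $\bigcap_\delta U_\delta=\cL_f(c)$, hence it equals $\Gamma$. By compactness, $\Gamma_\delta\cap\cA^\star=\emptyset$ for some $\delta$. Let $p$ minimize $f$ on this $\Gamma_\delta$. Then $f(p)\le c$, so the connected set $p+\delta\B$ lies in $U_\delta$, and therefore in $\Gamma_\delta$. Thus $p$ is a local minimizer.
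\end{proof}

\emph{Well-posedness and completeness.} The sets $C$ and $D$ are closed and the flow map is continuous. For each fixed $\sigma$, the conditions of R1--R4 define closed sets that cover the corresponding part of $D$. On each of them the update is a continuous function, except that $M^+$ ranges over the compact set $\cM$ at a restart. So the jump map is nonempty, locally bounded and outer semicontinuous on $D$. These are the hybrid basic conditions (Assumption~6.5 in \cite{Goebel}).

By (P), each flow continues until $\tau=\tau^\star$, when a jump resets $\tau$ to zero. Hence maximal solutions are complete. By (P) again, the values of $x$ at the jumps form a run $x_1,x_2,\dots$ of Alg.~1, and
\begin{equation}\label{inter}
\|x(t,0)-x(0,0)\|\le\alpha(\|v(0,0)\|),\qquad\|x(t,j)-x_j\|\le\alpha(\Delta(t,j))\quad\forall j\ge1,
\end{equation}
with $\|v(t,j)\|\le\Delta(t,j)$ for $j\ge1$. This paragraph remains valid with noise.

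\emph{Stability.} We allow noise bounded by $\eps$, for later use. Let the initial distance from $\cA$ be at most $R$. Then $\|x(0,0)\|_{\cA^\star}$, $|z_0-f^\star|$, $\Delta_0$, $\eta_0$ and $\|v(0,0)\|$ are at most $R$, and
\[
E\subset\cL_f(f^\star+R+\chi(R)+\eps)+(2R+\alpha(R))\B .
\]
Hence the quantities in \eqref{const} are bounded in terms of $R$ and $\eps$ only. By Lemma~\ref{lem:bound} and \eqref{inter}, so is the distance of the solution from $\cA$ at all times. Let $\Theta(R,\eps)$ be the least such bound.

By continuity and (H2), $\cL_f(c)$ is contained in any given neighborhood of $\cA^\star$ when $c-f^\star$ is small. Therefore, as $(R,\eps)\to0$, we have $\bar f\to f^\star$, $\beta\to0$, $\bar\eta\to0$ and $\bar c\to f^\star$, uniformly over the solutions considered. Lemma~\ref{lem:bound} and \eqref{inter} then give $\Theta(R,\eps)\to0$. For $\eps=0$ this is stability of $\cA$.

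\emph{Attractivity.} Global attractivity of $\cA_e$ follows from Lemma~\ref{lem:limit}, because $\Delta$ is nonincreasing and $\|v\|\le\Delta$ after the first jump. Theorem~\ref{th:alg}, \eqref{inter} and the bound $\Theta$ show that (i) implies (ii). Since $\{\Delta\eta=0\}$ is a null set and $\cA$ is stable, (ii) implies (iii).

\emph{Necessity of (H1).} Suppose that (H1) fails. Take $c,\Gamma,\delta$ as in Lemma~\ref{lem:top}, and $p\in\Gamma$. Consider the initial conditions with
\[
c+\delta/4<z<c+\delta/2,\qquad\|x-p\|<\delta',\qquad\|v\|<\delta',\qquad0<\Delta<\delta' .
\]
They form a set of positive measure, since $\delta_{\det}<1$ gives $\cM$ a nonempty interior. Choose $\delta'>0$ so small that $\delta'+\alpha(\delta')\le\delta$, $\psi(\delta')\le\delta/2$, and $f+\rho(\delta')\le c+\delta/4$ on $p+(\delta'+\alpha(\delta'))\B$.

During the first flow, $x\in p+\delta\B\subset\Gamma_\delta$. At the first jump only R1 applies, and from then on $z\le c+\delta/2$. By \eqref{root}, whose proof uses only that a success has occurred, and by Lemma~\ref{lem:round}(c), all roots and accepted points lie in $\cL_f(c+\delta)$. By \eqref{inter}, $x$ stays within $\delta'+\alpha(\delta')$ of these points, hence in $U_\delta$. As $x$ is continuous in $t$ and does not change at jumps, it stays in $\Gamma_\delta$, which is at a positive distance from $\cA^\star$. Thus (iii) fails. \qed

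\subsection{Proof of Theorem~\ref{th:lower}}
Put $r:=\gamma\eps$, and choose $r'\in(r,2\eps)$ and $a\in\R^n$ with $\|a\|^2=r$. Let $\phi$ be the convolution of $t\mapsto\max\{0,t-r'\}$ with a smooth even probability density supported in $[r-r',r'-r]$. Then $\phi$ is smooth and convex, $0\le\phi'\le1$, $\phi(t)=0$ for $t\le r$, and $\phi(t)=t-r'$ for large $t$. Hence $0\le t-\phi(t)\le r'$ for all $t\ge0$. Define
\[
g(x):=\phi(\|x\|^2)+\frac{r'}2+\Big(\eps-\frac{r'}2\Big)\frac{\|x-a\|^2}{1+\|x-a\|^2}.
\]
Then $g$ is $C^\infty$ and $|g-f|\le\eps$, so $g$ has compact sublevel sets. The first term is convex and is minimized at $a$. The last has a positive derivative along each open ray from $a$. Therefore $(x-a)^T\nabla g(x)>0$ for $x\neq a$, and $a$ is the minimizer and the only critical point of $g$.

The closed loop with cost $f$ and noise $n_s=g(x)-f(x)$ coincides with the closed loop with cost $g$ and no noise. By assumption, $x\to a$ from almost every initial condition, and $f(a)-f^\star=\gamma\eps$. \qed

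\subsection{Proof of Theorem~\ref{th:noise}}
Part (a) was shown in the stability step of the proof of Theorem~\ref{th:main} and in Lemma~\ref{lem:limit}. In part (b), the case $\eps=0$ is covered by Theorem~\ref{th:main}, so let $0<\eps\le1$.

For the solutions considered, the quantities in \eqref{const} are bounded uniformly. So is $k^\star$, because $\eta_0\ge1/R$. Hence one compact set $Q$ contains all the sets $\cL_f(\bar c)$. By \eqref{kc} and $\Delta_0\ge1/R$, there is also one $\underline\Delta>0$ such that $\Delta_{k_c}\ge\underline\Delta$ for all these solutions.

Fix $\theta\in(0,1/2)$ with $4\kappa\theta\le(\gamma-2)/2$. By \eqref{small}, there is $r_\theta\in(0,\underline\Delta]$ such that
\[
\psi(r)\le1,\qquad3\omega_Q(nr)+\rho(r)\le\theta\psi(r)\qquad\forall r\in(0,r_\theta].
\]
Choose $\eps^\star\in(0,1]$ with $4\eps^\star<\psi(r_\theta/2)$ and $4\eps^\star\le(\gamma-2)/2$, and let $\eps\le\eps^\star$.

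The step sizes of the failed rounds $k\ge k_c$ are exactly the numbers $2^{-i}\Delta_{k_c}$, $i\ge0$. One of them lies in $(r_\theta/2,r_\theta]$, and it satisfies
\begin{equation}\label{scale}
(1-\theta)\psi(\Delta_k)>2\eps .
\end{equation}
Let $k$ be the last failed round for which \eqref{scale} holds. It exists because $\eps>0$ and $\Delta\to0$. Then $\Delta_k\le r_\theta$, and \eqref{scale} is false for $\Delta_k/2$, so
\[
\psi(\Delta_k)\le\kappa\psi(\Delta_k/2)\le\frac{2\kappa\eps}{1-\theta}\le4\kappa\eps .
\]
Moreover, $2\eps+3\omega_Q(n\Delta_k)<(1-\theta)\psi(\Delta_k)+\theta\psi(\Delta_k)=\psi(\Delta_k)\le1$, and $z_k+\eps\le\bar c$. Lemma~\ref{lem:cert} gives
\[
z_\infty\le z_k\le f^\star+\eps+\theta\psi(\Delta_k)\le f^\star+\eps+4\kappa\theta\eps .
\]
By Lemma~\ref{lem:limit},
\[
\limsup_{j\to\infty}f(x_j)-f^\star\le2\eps+4\kappa\theta\eps+4\eps^2\le\gamma\eps .
\]
Since $x$ is bounded and $\Delta\to0$, \eqref{inter} extends this bound to $f(x(t,j))$. \qed

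\subsection{Proof of Corollary~\ref{cor}}
Only R1 applies to the first measurement. Hence $k_c=1$, $\Delta_1=\Delta_0$, and $z_k+\eps\le f(x_1)+2\eps$ for all $k\ge1$. As $\Delta\to0$, some round $k\ge1$ with $\Delta_k=h$ fails. Lemma~\ref{lem:cert} gives $z_\infty\le f^\star+\eps+\omega_Q(nh)+\rho(h)$. The claim follows from Lemma~\ref{lem:limit} and \eqref{inter}. \qed

\end{document}
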